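# On the Gap Between Primal and Dual Simplicial Branching in Linear Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality in a penalized linear bilevel program can be proved by convex envelope bounds on simplices, either in the leader's variables or in the follower's dual variables. We compare the least numbers of simplices needed, assuming that the constraint polyhedron and the follower's dual polyhedron are bounded. In fixed dimensions, each number is at most a constant times the other raised to the power ⌊ν/2⌋, where ν is the rank of the follower's right-hand side data. We construct programs attaining this exponent in both directions. In particular, with m ≥ 4 follower constraints, O(mN) radial subdivisions can suffice in the primal form, while the dual form, which has fewer variables, needs at least N^⌊m/2⌋ − m − 1 for every penalty parameter and every radial subdivision rule. For an exact penalty parameter and a positive tolerance ε, the ratio of the two numbers is O(log^(ν+2)(2 + Δ/ε)) in fixed dimensions, where Δ is the range of the penalized objective. This exponent cannot be lowered below ν − 4√ν.

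## 1. Introduction

An exact penalty turns a linear bilevel program into a linearly constrained nonconvex problem in two ways. The primal form uses the optimal value function of the follower, as in the reverse convex approach of [16]. The dual form uses the follower's duality gap [13, 17]. The two are related by the d.c. duality of Toland [15], and either can be solved by simplicial branch-and-bound with convex envelope bounds [7].

Quy and Muu [13] recommend the dual form, mainly because there are usually fewer dual variables than primal ones. They report that their algorithms are sensitive to the number of follower constraints, and that an optimal point tends to be found long before it is proved optimal. This raises the question of how much the choice of form can change the length of that proof.

Primal and dual algorithms for polyhedral d.c. programs are developed side by side in [10]. Lower bounds are known for branch-and-bound trees in integer programming [4] and for simplicial covers and dissections of cubes [2, 6], but they do not compare a problem with its dual. The closest results we know belong to convex geometry. Faifman [5] proved that the Funk volume of one convex body inside another is invariant under polarity. Arya and Mount [1] proved the corresponding statement for coverings by balls of the Hilbert metric, up to a factor depending on the dimension. One might therefore expect the two forms to need about the same number of simplices.

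We show that this is false, and we determine the worst-case exponent. Let ν be the rank of the data defining the follower's right-hand side. In fixed dimensions, a proof with N simplices in one form yields a proof with O(N^⌊ν/2⌋) simplices in the other (Theorem 3.1). Our main result is that this exponent is attained in both directions (Theorem 4.1). In the examples, the short proof consists of radial subdivisions, and the lower bound holds for arbitrary covers and all penalty parameters. The form with fewer variables is the hard one. Thus no change of subdivision rule or penalty parameter can make the algorithms of [13] comparable, on all instances, with the best primal subdivision.

We also show that a large gap in fixed dimensions requires high relative accuracy. For an exact penalty parameter and a positive tolerance, the gap is bounded by a power of the logarithm of that accuracy (Theorem 3.2). The power is asymptotically best possible as ν grows (Theorem 4.2).

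## 2. The Two Forms and Their Certificates

Consider the problem

$$\alpha_*:=\min\{f(u,v)\mid A_1u+B_1v\le p^1,\ u\ge0,\ v\text{ solves }(\mathrm P_u)\},\tag{BL}$$

$$\min_v\{dv\mid Au+Bv\le p,\ v\ge0\},\tag{P$_u$}$$

where $f$ is affine, $u\in R^n$ and $p\in R^m$. Inner products are written by juxtaposition. Let $X$ be the set of points $x=(u,v)$ satisfying the linear constraints of both levels, let $U$ be its projection on $R^n$, and put

$$\Lambda:=\{\lambda\in R^m\mid B^T\lambda\ge-d,\ \lambda\ge0\}.$$

We assume throughout that (BL) is feasible and, as in [13], that $X$ and $\Lambda$ are bounded. Set

$$z(u):=Au-p,\qquad r(z):=\max_{\lambda\in\Lambda}\lambda z,\qquad \nu:=\operatorname{rank}(A,p).$$

Then $r(z(u))$ is the optimal value of $(\mathrm P_u)$, and $\nu\le\min\{m,n+1\}$. We suppose that $\nu\ge2$.

For a function $F$ and a simplex $S$ of any dimension, $F_S$ denotes the affine function on $S$ that agrees with $F$ at the vertices. A minimum over the empty set is $+\infty$.

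### 2.1. The Dual Form

For $t>0$ define

$$h(\lambda,x):=dv-\lambda z(u),\qquad L_t:=f+th,\qquad \phi_t(\lambda):=\min_{x\in X}L_t(\lambda,x).$$

The function $\phi_t$ is concave on $R^m$, and the penalized problem is $\alpha(t):=\min_\Lambda\phi_t$. Let $t^*$ be the supremum of those $t$ for which some minimizer of $L_t$ on $\Lambda\times X$ has $h>0$, with $t^*=0$ if there are none. By [13, Lemma 3.2 and Theorem 3.2], $t^*$ is finite and $\alpha(t)=\alpha_*$ for $t>t^*$. Such a $t$ is called *exact*.

The lower bound used in [13] for a simplex $S\subset R^m$ is

$$\beta^D(S):=\min\{(\phi_t)_S(\lambda)\mid\lambda\in S\cap\Lambda\}.$$

For $\varepsilon\ge0$, a *dual $\varepsilon$-certificate* is a finite family of simplices that covers $\Lambda$ and whose members satisfy $\beta^D(S)\ge\alpha_*-\varepsilon$. Let $N_D=N_D(t,\varepsilon)$ be the least size of such a family, or $+\infty$ if there is none.

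### 2.2. The Primal Form

Minimizing over $\lambda$ first gives

$$\alpha(t)=\min\{f(x)+t[dv-r(z(u))]\mid x\in X\}.$$

Replacing the concave term by its convex envelope on a simplex $S\subset R^n$ gives the bound

$$\beta^P(S):=\min\{f(x)+t[dv-(r\circ z)_S(u)]\mid x\in X,\ u\in S\}.$$

A *primal $\varepsilon$-certificate* is a finite family of simplices that covers $U$ and whose members satisfy $\beta^P(S)\ge\alpha_*-\varepsilon$. Its least size is $N_P=N_P(t,\varepsilon)$. In both forms, each vertex and each bound costs one linear program.

A *radial subdivision* of $S$ at a point $w\in S$ replaces $S$ by the simplices obtained by substituting $w$ for one vertex at which $w$ has a positive barycentric coordinate. Bisections and the adaptive subdivisions of [13] are of this kind. When a simplicial algorithm based on the above bounds stops, its undivided simplices, including the discarded ones, form a certificate.

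*Remark 1.* The algorithms of [13] also delete $S$ when $h>0$ on $S\times X$. This test is not part of our definition and is not covered by Section 3. It deletes nothing in the examples of Section 4.

## 3. Passing from One Form to the Other

In this section $C$ denotes positive constants depending only on $m$ and $n$.

Let $V\subset R^m$ be the $\nu$-dimensional linear span of $z(R^n)$, and let $\Lambda'$ be the orthogonal projection of $\Lambda$ on $V$. Both $L_t$ and $\phi_t$ depend on $\lambda$ only through this projection. Put

$$c(x):=dv+\frac{f(x)-\alpha_*+\varepsilon}{t},\qquad Q:=\{(z(u),c(x))\mid x\in X\}.$$

We identify a point $q=(z,c)\in V\times R$ with the affine function $q(\lambda):=c-\lambda z$. Then

$$\min_{q\in Q}q(\lambda)=\frac{\phi_t(\lambda)-\alpha_*+\varepsilon}{t}.\tag{1}$$

Also, $\beta^P(S)\ge\alpha_*-\varepsilon$ means that $(r\circ z)_S(u)\le c(x)$ for all $x\in X$ with $u\in S$.

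**Lemma 3.1.** (i) *If $\Lambda'$ is covered by $N$ simplices in $V$ on which $\phi_t\ge\alpha_*-\varepsilon$, then $N_D\le CN$.*

(ii) *Suppose that $z(U)$ is covered by $N$ simplices $T\subset V$ such that $r_T(z)\le c$ whenever $(z,c)\in Q$ and $z\in T$. Then $N_P\le CN$.*

*Proof.* Take the inverse image of each simplex, under the projection in case (i) and under $z$ in case (ii). Intersect it with a fixed simplex containing $\Lambda$, respectively $U$. The result has at most $C$ facets and can be triangulated with at most $C$ simplices $S$.

In case (i), $\phi_t\ge\alpha_*-\varepsilon$ at all vertices of $S$. In case (ii), convexity gives $r\le r_T$ on $T$, and hence $(r\circ z)_S\le r_T\circ z$ on $S$. ∎

We shall use a standard consequence of the upper bound theorem [3, 11]: a polytope of dimension at most $\nu$ defined by $s$ inequalities has a triangulation with $O(s^{\lfloor\nu/2\rfloor})$ simplices, where the constant depends only on $\nu$.

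**Theorem 3.1.** *For all $t>0$ and $\varepsilon\ge0$,*

$$N_D\le C\,N_P^{\lfloor\nu/2\rfloor}\qquad\text{and}\qquad N_P\le C\,N_D^{\lfloor\nu/2\rfloor}.$$

*Proof.* Take a primal certificate of size $N$, with vertices $u^i$. Let $\Sigma\subset V$ be a simplex containing $\Lambda'$, and put

$$\Pi:=\{\lambda\in\Sigma\mid\lambda z(u^i)\le r(z(u^i))\text{ for all }i\}.$$

This polytope contains $\Lambda'$ and is defined by at most $CN$ inequalities. If $\lambda\in\Pi$, $x\in X$, and $S$ is a member of the certificate containing $u$, then

$$\lambda z(u)\le(r\circ z)_S(u)\le c(x).$$

By (1), $\phi_t\ge\alpha_*-\varepsilon$ on $\Pi$. Triangulating $\Pi$ and applying Lemma 3.1(i) proves the first inequality.

Now take a dual certificate of size $N$. For each member $S$, the polytope

$$\{\lambda\in S\mid(\phi_t)_S(\lambda)\ge\alpha_*-\varepsilon\}$$

contains $S\cap\Lambda$ and has at most $(m+1)^2$ vertices. Let $\Pi$ be the convex hull of the projections of these polytopes on $V$. It contains $\Lambda'$ and has at most $CN$ vertices. By concavity, $\phi_t\ge\alpha_*-\varepsilon$ on $\Pi$. Hence its support function $g$ satisfies $r\le g$ on $V$, and $g(z)\le c$ for $(z,c)\in Q$.

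Form the polar of $\Pi$ about a relative interior point, within the linear space parallel to $\Pi$, and triangulate its boundary. Take the cones over the simplices obtained, and add to them the orthants of the orthogonal complement in $V$. This covers $V$ by at most $CN^{\lfloor\nu/2\rfloor}$ simplicial cones, on each of which $g$ is linear. Truncate them to simplices $T$ that still cover $z(U)$. Since $r_T\le g_T=g$ on $T$, Lemma 3.1(ii) applies. ∎

For the second estimate put $\Delta:=\max_{\Lambda\times X}L_t-\alpha_*$.

**Theorem 3.2.** *Suppose that $\alpha(t)=\alpha_*$ and $\varepsilon>0$. Then*

$$N_D\le C\,N_P\log^{\nu+2}(2+\Delta/\varepsilon)\qquad\text{and}\qquad N_P\le C\,N_D\log^{\nu+2}(2+\Delta/\varepsilon).$$

The proof rests on the following lemma. The volume comparison in it is a version of the duality of [1, 5].

**Lemma 3.2.** *Let $P,P'\subset R^l$, with $P'$ compact and convex. Suppose that $1\le yw\le\kappa$ for all $y\in P$ and $w\in P'$, where $\kappa\ge2$. Suppose also that $P'$ is a union of $N$ sets, for each of which there are nonnegative functions $a_j,\psi_j$ such that*

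$$\tfrac12\,yw\le\sum_{j=1}^sa_j(w)\psi_j(y)\le2\,yw\tag{2}$$

*for all $w$ in that set and all $y\in P$. Let $0<\delta<1$. Then there are at most $C(l,s,\delta)N\log^s\kappa$ points $y^i\in P$ such that every $y\in P$ satisfies, for some $i$,*

$$|(y-y^i)w|\le\delta\,y^iw\qquad\text{for all }w\in P'.\tag{3}$$

*Proof.* Projecting $P$ on the span of $P'$, we may assume that $P'$ spans $R^l$. In (2), omit the terms that vanish identically and normalize the others so that $\sup_P\psi_j=1$. Then $a_j\le2\kappa$.

For $w$ in one of the $N$ sets and $1/\kappa\le\theta\le2$, put

$$b_j:=\theta a_j(w)+\frac1{s\kappa}\in\Big[\frac1{s\kappa},\,5\kappa\Big].$$

Since $\theta\,yw\ge1/\kappa$, we have

$$\tfrac12\theta\,yw\le\sum_jb_j\psi_j(y)\le3\theta\,yw.$$

Group the points $\theta w$ by the set containing $w$ and by the integers $\lfloor\log_2b_j\rfloor$. This covers $[1/\kappa,2]P'$ by $O(N\log^s\kappa)$ classes $Z$, and

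$$yw'\le12\,yw''\qquad(y\in P,\ w',w''\in Z).\tag{4}$$

Call $y,y'\in P$ *separated* if $yw/y'w$ or its inverse exceeds $1+\delta$ for some $w\in P'$. A maximal family of pairwise separated points satisfies (3). It therefore suffices to bound the size $M$ of any finite such family $y^1,\dots,y^M$. Define

$$K_i:=\{w\in\operatorname{cone}P'\mid y^iw\le1\},\qquad Y_i:=y^i+\tfrac\delta3(K_i-K_i)^\circ,$$

where $^\circ$ denotes the polar. For $y\in Y_i$ and $w\in\operatorname{cone}P'$ we have $|(y-y^i)w|\le\frac\delta3y^iw$. Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, the sets $Y_i$ are disjoint.

By John's theorem [8], the product $\operatorname{vol}G\cdot\operatorname{vol}G^\circ$ for a symmetric convex body $G\subset R^l$ lies between two positive constants depending only on $l$. By [14], $\operatorname{vol}(K_i-K_i)\le4^l\operatorname{vol}K_i$. Thus each of the disjoint sets

$$Y_i\times(2K_i\setminus K_i)$$

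has volume at least a positive constant depending only on $l$ and $\delta$.

If $(y,w)$ belongs to the $i$th of these sets, then $w$ lies in some class $Z$. By (4),

$$0\le yw'\le\tfrac43\cdot12\,y^iw\le32\qquad(w'\in Z).$$

Hence $(y,w)\in32G^\circ\times G$, where $G$ is the closed convex hull of $Z\cup(-Z)$. This product has bounded volume if $G$ has interior points, and is a null set otherwise. Therefore $M$ is at most a constant times the number of classes. ∎

*Proof of Theorem 3.2.* For every symmetric convex body $G\subset V$ there is a simplex between $G/(2\nu+1)$ and $G$. Indeed, if $S\subset G$ is a simplex of maximal volume, with centroid $o$, then $G\subset o-\nu(S-o)\subset(2\nu+1)G$.

Put $\mu_0:=\varepsilon/t$ and $\mu_1:=(\Delta+\varepsilon)/t$. Since $\alpha(t)=\alpha_*$,

$$\mu_0\le q(\lambda)\le\mu_1\qquad(q\in Q,\ \lambda\in\Lambda').$$

*From primal to dual.* Take a primal certificate of size $N$. Each $q\in Q$ is a nonnegative combination of $(0,1)$ and the points $(z(u^i),r(z(u^i)))$, where the $u^i$ are the vertices of one member. All these points are nonnegative as functions on $\Lambda'$. By Carathéodory's theorem, $\nu+1$ of them suffice.

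After scaling, Lemma 3.2 therefore applies to the pairing $q(\lambda)$. Here $P$ is formed by the vectors $(-\lambda,1)$ with $\lambda\in\Lambda'$, and $P'=Q$ is divided into at most $CN$ sets. Take $\delta=1/(2\nu+1)$, and let $\lambda^i$ be the points obtained. Let $G_i$ be the intersection of a sufficiently large ball about the origin with

$$\{\lambda\in V\mid|\lambda z|\le q(\lambda^i)\text{ for all }q=(z,c)\in Q\}.$$

The sets $\lambda^i+\delta G_i$ cover $\Lambda'$. By (1), $\phi_t\ge\alpha_*-\varepsilon$ on $\lambda^i+G_i$. Insert a simplex between these two sets for each $i$, and apply Lemma 3.1(i).

*From dual to primal.* Inequalities between affine functions are understood on $\Lambda'$. Put $Q':=Q+\{0\}\times[0,2\mu_1]$. For $z\in z(U)$, let $y_z=(z,c_z)$ be the point with least last coordinate for which

$$\tfrac12q_z\le y_z\le2q_z\qquad\text{for some }q_z\in Q'.\tag{5}$$

It exists by compactness, since every point of $Q$ over $z$ is a candidate. In particular, $\mu_0/2\le y_z\le\mu_1$. We claim that

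$$|y-y_z|\le\tfrac13y_z\quad\Longrightarrow\quad y\notin Q+\{0\}\times R_+.\tag{6}$$

Otherwise $y\le\frac43\mu_1$ would give $y\in Q'$. Since $\frac34y\le y_z\le\frac32y$, we could then lower $c_z$ while keeping (5), with $q_z=y$. This proves the claim.

Take a dual certificate of size $N$. Write $\lambda\in\Lambda$ as a convex combination $\sum\theta_i\lambda^i$ of the vertices of one member, and put $m_i:=\min_{q\in Q}q(\lambda^i)$. Then

$$q(\lambda)=\sum_i\theta_im_i+\sum_i\theta_i\,[q(\lambda^i)-m_i].$$

The first sum is nonnegative by (1). The functions $1$ and $q\mapsto q(\lambda^i)-m_i$ are nonnegative on $Q'$ and lie in a space of dimension $\nu+2$. So $q\mapsto q(\lambda)$ is a nonnegative combination of at most $\nu+2$ of them.

Evaluating this combination at $q_z$ and using (5), we obtain (2). Now $P=\{y_z\}$, and $P'=\{(-\lambda,1)\mid\lambda\in\Lambda'\}$ is divided into at most $CN$ sets. After scaling, apply Lemma 3.2 with $\delta=1/(6\nu+3)$, and let $y^i=(z^i,c_i)$ be the points obtained.

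Let $G_i$ be the intersection of $\{y\in V\times R\mid|y|\le y^i\}$ with a sufficiently large ball about the origin, and let $G_i'$ be its projection on $V$. Choose simplices $T_i$ with

$$z^i+\delta G_i'\subset T_i\subset z^i+\tfrac13G_i'.$$

They cover $z(U)$. Lift the vertices of $T_i$ to points of $y^i+\frac13G_i$. The lifted points are positive on $\Lambda'$, so the lifted simplex lies above the graph of $r_{T_i}$. By (6), it lies below every point of $Q$ over $T_i$. Lemma 3.1(ii) completes the proof. ∎

## 4. Programs Attaining the Bounds

We prove the following two theorems.

**Theorem 4.1.** *Let $\nu\ge4$ and $N\ge1$ be integers, and put $k=\lfloor\nu/2\rfloor$. There is a program* (BL) *of rank $\nu$, with $m=\nu$, $n=\nu+k-1$, $t^*=1$, and $O(\nu N)$ follower variables and leader constraints, that has the following properties.*

(i) *For $1\le t\le2$, a primal $0$-certificate of size $k(2N+3)$ is obtained from one $n$-simplex by $k(N+1)+1$ radial subdivisions.*

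(ii) *For all $t>0$ and $0\le\varepsilon\le1$, the members of any dual $\varepsilon$-certificate have at least $N^k$ distinct vertices in total.*

*There is also such a program with $n=\nu$ and $m=\nu+k-1$ for which these statements hold with the primal and dual forms interchanged.*

**Theorem 4.2.** *Let $k,b\ge2$, $\nu\ge kb$ and $N\ge1$ be integers. There is a program* (BL) *of rank $\nu$, with $m=n=\nu$ and $t^*=1$, such that for $1\le t\le2$ and $0\le\varepsilon\le1$,*

$$N_P\le k\binom{N+b-1}{b-1},\qquad N_D\ge\frac1{\nu+1}\binom{N+b-2}{b-1}^k,\qquad\log(2+\Delta)=O(N\log\nu).$$

*There is also such a program with $N_P$ and $N_D$ interchanged.*

The construction uses independent blocks of coordinates. This idea is familiar from sets of $O(N)$ points with $N^{\lfloor\nu/2\rfloor}$ maximal empty orthants [9], and from conversions between normal forms of Boolean functions [12].

### 4.1. From a Bilinear Problem to a Bilevel Program

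Let $U\subset R^n$ and $Y\subset R^m$ be polytopes containing the origin, and let $A$ be a matrix such that

$$\max\{yAu\mid y\in Y,\ u\in U\}=1.\tag{7}$$

Put $R(u):=\max_{y\in Y}yAu$. Then $0\le R\le1$ on $U$.

**Proposition 4.1.** *There is a program* (BL), *of the same rank as $A$, with the following properties after translations of $u$ and $\lambda$.*

(i) *The projection of $X$ is $U$, and $\Lambda=Y$.*

(ii) *For fixed $u\in U$, the values of $f$ on $X$ fill the interval $[-2,-R(u)]$. Moreover,*

$$L_t(y,x)=(1-t)f(x)-t\,yAu,\tag{8}$$

*and the function minimized in $\beta^P(S)$ is $(1-t)f(x)-tR_S(u)$.*

(iii) *$\alpha_*=-1$, $t^*=1$, and $\alpha(t)=\alpha_*$ for $t\ge1$. The test in Remark 1 deletes no simplex.*

*The numbers of follower variables and leader constraints are linear in the number of inequalities describing $U$ and $Y$.*

*Proof.* Choose $u^0,\lambda^0$ such that $U+u^0$ and $Y+\lambda^0$ lie in the nonnegative orthants, and put $p:=Au^0$. Write

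$$Y+\lambda^0=\{\lambda\mid B^T\lambda\ge-d\},$$

including a redundant inequality $\sum\lambda_i\le d_0$ with $d_0>0$. This defines the follower. Increasing the follower variable that belongs to the redundant inequality preserves feasibility and increases $dv$.

The leader minimizes $f:=\lambda^0(Au-p)-dv$ subject to $u\in U+u^0$, $f\ge-2$, and a large upper bound on each coordinate of $v$. The follower's basic solutions are uniformly bounded for these $u$. So the upper bound can be chosen to admit, for each $u$, an optimal response and the increase of $dv$ needed to reach $f=-2$.

In translated coordinates, the optimal responses are exactly those with $f=-R(u)$, and $h=-f-yAu$. This proves (i), (ii) and $\alpha_*=-1$.

For $t\ge1$ we have $L_t=(t-1)h-yAu\ge-1$, and for $t>1$ equality forces $h=0$. For $t<1$, the choice $f=-2$, $yAu=1$ gives $L_t=t-2<\alpha_*$. Hence $t^*=1$. Finally, at $u=0$ an optimal response has $h(y,x)=0$ for every $y\in R^m$, so the test never applies. ∎

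### 4.2. A Polytope and Its Test Points

Fix $k,b\ge2$, $\nu\ge kb$, $N\ge1$ and $j\in\{1,k\}$. Put

$$K:=4(\nu+1),\qquad\rho:=K^3,\qquad\delta:=\rho^{-N}.$$

We write $e_l$ for unit vectors and $\mathbf 1$ for a vector of ones. Powers of $\rho$ with vector exponents are taken coordinatewise.

For $a=(\sigma,\xi)\in R^j\times R^\nu$ and $w=(s,\eta)\in R\times R^\nu$, define

$$\langle a,w\rangle:=\xi\eta-(\mathbf 1\sigma)s,\qquad w^0:=(-\delta,(1,\delta,\dots,\delta)).$$

If $\langle a,w^0\rangle>0$ and $\eta_1>0$, we represent the rays of $a$ and $w$ by

$$\hat a:=\frac{(\sigma,\xi_2,\dots,\xi_\nu)}{\langle a,w^0\rangle}\in R^{\nu+j-1},\qquad
\hat w:=\Big(\frac s{\eta_1}+\delta,\ \delta-\frac{\eta_2}{\eta_1},\dots,\delta-\frac{\eta_\nu}{\eta_1}\Big)\in R^\nu.$$

These are affine coordinates on the hyperplanes $\langle a,w^0\rangle=1$ and $\eta_1=1$. Thus simplicial cones with such generators correspond to simplices, and their radial subdivisions correspond as well.

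Let $J$ be the matrix of rank $\nu$ that replaces the first $j$ coordinates of a vector by their sum. Direct substitution gives

$$\langle a,w\rangle=\eta_1\langle a,w^0\rangle\,(1-\hat wJ\hat a).\tag{9}$$

Divide the indices $1,\dots,kb$ into $k$ consecutive blocks of size $b$. Let $\mathcal C_i$ be the set of nonnegative integer vectors in $R^\nu$ that are supported on block $i$ and have coordinate sum $N$. Put $\sigma^i:=e_i$ if $j=k$, and $\sigma^i:=1$ if $j=1$. Define

$$\mathcal A:=\{(0,e_l)\mid1\le l\le\nu\}\cup\{(\sigma^i,\rho^c)\mid1\le i\le k,\ c\in\mathcal C_i\},$$

$$E:=\operatorname{conv}\{\hat a\mid a\in\mathcal A\}.$$

The polytope $E$ is full-dimensional. It contains the origin, which represents $(0,e_1)$.

Let $\mathcal G$ be the set of nonnegative integer vectors that vanish outside the blocks and have sum $N-1$ on every block. The *test points* are $\hat w^g$, where

$$w^g:=(1,\eta^g),\qquad\eta^g:=K\rho^{-g-\mathbf 1}\qquad(g\in\mathcal G).$$

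We have

$$|\mathcal G|=\binom{N+b-2}{b-1}^k,\qquad\delta\le\eta^g_l\le\tfrac12.\tag{10}$$

If $c\in\mathcal C_i$ and $g\in\mathcal G$, then $c_l\ge g_l+1$ for some $l$ in block $i$. Hence

$$\sum_{l\text{ in block }i}\rho^{c_l}\eta_l^g\ge K.\tag{11}$$

Finally, put $a^*:=(0,e_2)$ and $w^*:=w^0-(0,\delta e_2)$. Call $a=(\sigma,\xi)$, and also $\hat a$, *regular* if

$$\xi\ge0,\quad\xi\ne0,\quad\delta\xi_2\le\xi_1,\quad\text{and}\quad\xi\eta^g\ge4\cdot\mathbf 1\sigma\ge0\ \text{ for all }g\in\mathcal G.$$

**Lemma 4.1.** *Let $g\in\mathcal G$.*

(i) *If $a$ is regular, then $\hat w^gJ\hat a\le\frac12$ and $0\le\hat w^*J\hat a\le\frac12$.*

(ii) *$\hat w^gJ\hat a^*\le1=\hat w^*J\hat a^*$.*

(iii) *If $a\in\mathcal A$, then $\hat w^gJ\hat a\ge-\delta^{-2}$ and $\hat w^*J\hat a\ge0$.*

*Proof.* By (10), the vector $w^g-\frac12\eta_1^gw^0$ has $s\le2$ and $\eta\ge\frac12\eta^g$. Its pairing with a regular $a$ is therefore nonnegative, and (9) gives $\hat w^gJ\hat a\le\frac12$.

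Next,

$$\hat w^*J\hat a=\frac{\delta\xi_2}{\langle a,w^0\rangle},\qquad
\langle a,w^0\rangle=\xi_1+\delta\sum_{l\ge2}\xi_l+\delta\,\mathbf 1\sigma.$$

This gives all the assertions about $w^*$. The inequality in (ii) follows from $\langle a^*,w^g\rangle\ge0$.

For $a\in\mathcal A$ we have $\langle a,w^g\rangle\le\mathbf 1\xi\le\langle a,w^0\rangle/\delta$. Together with $\eta_1^g\ge\delta$ and (9), this proves the rest of (iii). ∎

### 4.3. The Small Families of Simplices

Call a family of simplices *adapted* if it covers $E$ and, for each member $S$, every point of $S\cap E$ is a convex combination of vertices of $S$ that are regular or equal to $\hat a^*$.

**Lemma 4.2.** (i) *If $j=1$, there is an adapted family of size $k\binom{N+b-1}{b-1}$.*

(ii) *If $j=k$ and $b=2$, an adapted family of size $k(2N+3)$ is obtained from one full-dimensional simplex by $k(N+1)+1$ radial subdivisions.*

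*Proof.* We work with cones. Note that $(0,e_l)$ is regular for $l\ne2$.

(i) For each $c\in\bigcup_i\mathcal C_i$, take the cone generated by

$$(\nu+1,\rho^c),\ (0,e_1),\dots,(0,e_\nu).$$

The first generator is regular, by (11) and because $1\le\rho^{c_l}\le1/\delta$.

By Carathéodory's theorem, a point $(\sigma,\xi)\in\operatorname{cone}\mathcal A$ is a nonnegative combination of at most $\nu+1$ elements of $\mathcal A$. Some $(1,\rho^c)$ has coefficient at least $\sigma/(\nu+1)$, so $\xi\ge\sigma\rho^c/(\nu+1)$. The point therefore lies in the corresponding cone.

(ii) Put

$$o:=(\mathbf 1,0),\qquad a^l:=(2(\mathbf 1-ke_l),\,e_1)\quad(1\le l\le k).$$

The $a^l$ are regular, and their average is $(0,e_1)$. Start with the simplicial cone generated by

$$o,\ a^1,\dots,a^k,\ (0,e_2),\dots,(0,e_\nu).$$

Subdivide it at $(0,e_1)$. This gives $k$ cones $S_i$, where $S_i$ has $(0,e_1)$ in place of $a^i$.

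Let $a=(\sigma,\xi)\in\operatorname{cone}\mathcal A$, and put $\bar\sigma:=\mathbf 1\sigma/k$. The expansion of $a$ in the generators of $S_i$ is

$$a=\bar\sigma\,o+\sum_{l\ne i}\frac{\sigma_i-\sigma_l}{2k}\,a^l+(0,\xi'),\qquad
\xi':=\xi-\frac{\sigma_i-\bar\sigma}2\,e_1.\tag{12}$$

Since $\xi_1\ge\mathbf 1\sigma\ge\sigma_i$, we have $\xi'\ge\xi/2$. Thus $a\in S_i$ exactly when $\sigma_i$ is a largest coordinate of $\sigma$. In particular, the $S_i$ cover $\operatorname{cone}\mathcal A$.

Inside $S_i$ we subdivide in block $i$ only. Let $e,e'$ be the two unit vectors of that block, and put

$$\pi_\tau:=(2\cdot\mathbf 1,\ \rho^\tau e+\rho^{N-\tau}e')\qquad(0\le\tau\le N).$$

These vectors are regular, by (11) and $K\ge8k$. The vector $\pi_0$ is a positive combination of $o$, $(0,e)$ and $(0,e')$. Also,

$$\pi_{\tau+1}=\rho^{-1}\pi_\tau+2(1-\rho^{-1})\,o+(\rho^{\tau+1}-\rho^{\tau-1})(0,e).$$

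We may therefore subdivide successively at $\pi_0,\dots,\pi_N$, each time replacing one cone by three. This divides $S_i$ into $2N+3$ cones, which gives the stated counts. Every generator other than $o$ is regular or equals $a^*$. It remains to show that points of $\operatorname{cone}\mathcal A$ have coefficient zero at $o$.

The subdivisions take place in the three-dimensional face generated by $o,(0,e),(0,e')$. The pieces of this face that retain $o$ have as their other generators two consecutive members of the list

$$(0,e'),\ \pi_0,\ \dots,\ \pi_N,\ (0,e).$$

Let $F$ be the cone generated by this list. Since the points $(\rho^\tau,\rho^{N-\tau})$ lie on a branch of a hyperbola, each consecutive pair spans a supporting plane of $F$, with $o$ strictly on the opposite side. Hence a point of $F$ in one of these pieces has coefficient zero at $o$.

Now let $a\in S_i\cap\operatorname{cone}\mathcal A$. The part of $\xi$ in block $i$ is at least

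$$\sum_\tau\theta_\tau(\rho^\tau e+\rho^{N-\tau}e'),\qquad\text{where }\theta_\tau\ge0,\ \sum_\tau\theta_\tau=\sigma_i.$$

We have $\bar\sigma\le\sigma_i$ and $\xi'\ge\xi/2$. So if $\sigma_i>0$, the component of (12) in the three-dimensional face equals

$$\frac{\bar\sigma}{2\sigma_i}\sum_\tau\theta_\tau\pi_\tau$$

plus a nonnegative combination of $(0,e)$ and $(0,e')$. If $\sigma_i=0$, only the latter combination occurs. In both cases the component belongs to $F$, as required. ∎

### 4.4. The Lower Bound

For $y\in R^\nu$ put $M(y):=\max_{u\in E}yJu$.

**Lemma 4.3.** *Suppose that a family of simplices in $R^\nu$ contains, for every $g\in\mathcal G$, a member $S$ with $\hat w^g\in S$ and $M_S(\hat w^g)\le2$. Then the family has at least $|\mathcal G|$ distinct vertices.*

*Proof.* For $y\in R^\nu$, let $w(y)$ be the vector with $\eta_1=1$ that is represented by $y$. Put

$$\omega(y)=(s(y),\eta(y)):=w(y)+(M(y)-1)w^0.$$

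By (9), for every $a\in\mathcal A$,

$$\langle a,\omega(y)\rangle=\langle a,w^0\rangle\,(M(y)-yJ\hat a)\ge0.$$

In other words,

$$\eta(y)\ge0,\qquad\rho^c\,\eta(y)\ge s(y)\quad\text{for all }c\in\textstyle\bigcup_i\mathcal C_i.\tag{13}$$

Fix $g$, and write $\hat w^g=\sum_i\theta_iy^i$ in barycentric coordinates of the given simplex. Then

$$w^g+\eta_1^gw^0=\sum_i\eta_1^g\theta_i\,\omega(y^i)+\eta_1^g\big(2-M_S(\hat w^g)\big)w^0.$$

By (10), the left side has $s\ge\frac12$ and $\eta\le2\eta^g$. On the right, all coefficients and all $\eta$-parts are nonnegative, and $w^0$ has $s<0$.

There are at most $\nu+1$ vertices, so one term of the sum has $s$-coordinate at least $1/(2(\nu+1))=2/K$. Its vertex $y$ satisfies

$$s(y)>0,\qquad\eta(y)\le K\,s(y)\,\eta^g.\tag{14}$$

We show that no $y$ satisfies (14) for two different elements $g,g'$ of $\mathcal G$. Suppose that it does. Since the block sums agree, $g'_l>g_l$ for some $l$, say in block $i$. Let $c$ be the restriction of $g$ to that block, increased by $e_l$. Then $c\in\mathcal C_i$, and $c\le\max\{g,g'\}$ coordinatewise. Consequently,

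$$\rho^c\,\eta(y)\le K\,s(y)\sum_{l=1}^\nu\rho^{c_l}\min\{\eta^g_l,\eta^{g'}_l\}\le\frac{\nu K^2}{\rho}\,s(y)<s(y).$$

This contradicts (13). Each $g$ therefore requires its own vertex. ∎

### 4.5. Proofs of the Theorems and Consequences

*Proof of Theorems 4.1 and 4.2.* For Theorem 4.1 take $j=k$ and $b=2$. For Theorem 4.2 take $j=1$. Let $\mathcal S$ be the adapted family of Lemma 4.2. Define $H\subset R^\nu$ by the inequalities

$$yJ\hat a\le\tfrac12\quad(\hat a\text{ a regular vertex of }\mathcal S),\qquad yJ\hat a^*\le1,\qquad yJ\hat a\ge-\delta^{-2}\quad(a\in\mathcal A).$$

Since $\mathcal S$ is adapted,

$$-\delta^{-2}\le yJu\le1\qquad(y\in H,\ u\in E).\tag{15}$$

As $JE$ spans $R^\nu$, the set $H$ is bounded. It contains the origin and, by Lemma 4.1, the point $\hat w^*$ and all test points. The upper bound in (15) is attained at $(\hat w^*,\hat a^*)$. Thus (7) holds for both choices

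$$(U,Y,A)=(E,H,J)\qquad\text{and}\qquad(U,Y,A)=(H,E,J^T).$$

Apply Proposition 4.1 to each of them.

*The small certificate.* Let $1\le t\le2$. For the first choice, take $S\in\mathcal S$ and $u\in S\cap E$. Let $\theta$ be the barycentric coordinate of $u$ at $\hat a^*$, taken to be zero if $\hat a^*$ is not a vertex of $S$. The definition of $H$ and Lemma 4.1 give

$$R_S(u)\le\theta+\tfrac12(1-\theta),\qquad R(u)\ge\hat w^*Ju\ge\theta.$$

Since $f\le-R(u)$,

$$(1-t)f-tR_S(u)\ge-\theta-\tfrac t2(1-\theta)\ge-1.$$

So $\mathcal S$ is a primal $0$-certificate.

For the second choice, (8) and $f\le0$ give $\phi_t\ge-t/2\ge-1$ at every regular vertex of $\mathcal S$. Also $\phi_t(\hat a^*)\ge-1$, because $\hat a^*\in\Lambda$. So $\mathcal S$ is a dual $0$-certificate.

*The large certificate.* Let $t>0$ and $\varepsilon\le1$, so that $\alpha_*-\varepsilon\ge-2$. For the first choice, taking $f=-2$ in (8) gives

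$$\phi_t(y)\le2(t-1)-tM(y)\qquad(y\in R^\nu).$$

Hence $\beta^D(S)\ge-2$ implies $M_S\le2$ on $S\cap H$. For the second choice we have $R=M$, and taking $f=-2$ shows that $\beta^P(S)\ge-2$ has the same consequence.

In either case Lemma 4.3 gives at least $|\mathcal G|$ vertices, and therefore at least $|\mathcal G|/(\nu+1)$ simplices. For $b=2$ we have $|\mathcal G|=N^k$.

*The size of the data.* By (8) and (15), $\Delta\le3+2\rho^{2N}$ for $1\le t\le2$. Thus $\log(2+\Delta)=O(N\log\nu)$.

Now let $j=k$ and $b=2$. Then $H$ is defined by $O(\nu N)$ inequalities. To describe $E$, subtract $\sum_{l\ne i}\sigma_l$ from the coordinates of $\xi$ in block $i$, and $\mathbf 1\sigma$ from any coordinate outside the blocks. This invertible linear map turns $\operatorname{cone}\mathcal A$ into a product of half-lines and $k$ three-dimensional cones with $N+3$ generators each. So $E$ also has $O(\nu N)$ facets, and Proposition 4.1 gives the stated size. ∎

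**Corollary 4.1.** *Let $\nu\ge4$. In neither inequality of Theorem 3.1 can the exponent $\lfloor\nu/2\rfloor$ be lowered. In neither inequality of Theorem 3.2 can the exponent of the logarithm be lowered below $(\lfloor\sqrt\nu\rfloor-1)^2$, which is at least $\nu-4\sqrt\nu$. Both statements hold already for $m=n=\nu$ and exact penalty parameters.*

*Proof.* Apply Theorem 4.2 with $t=2$ and $\varepsilon=1$, and let $N\to\infty$. For the first statement take $b=2$ and $k=\lfloor\nu/2\rfloor$. For the second take $b=k=\lfloor\sqrt\nu\rfloor$. The ratio of the two certificate sizes is then at least a positive constant times $N^{(k-1)(b-1)}$, while the logarithm is $O(N)$. ∎

**Corollary 4.2.** *Apply Algorithm 1 or Algorithm 2 of* [13] *to the first program of Theorem 4.1, with relative tolerance at most $\frac12$ and any initial simplex containing $\Lambda$. The algorithm cannot stop before making*

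$$N^{\lfloor m/2\rfloor}-m-1$$

*subdivisions. The same holds if their Rule 1 is replaced by any other radial subdivision rule.*

*Proof.* By Proposition 4.1, the feasibility test deletes nothing. So at termination the undivided simplices cover $\Lambda$, and each satisfies

$$\beta^D(S)\ge\alpha-\tfrac12(|\alpha|+1)$$

for some upper bound $\alpha\ge\alpha_*=-1$. The right side is at least $-2$. These simplices therefore form a dual $1$-certificate for the final penalty parameter. The initial simplex has $m+1$ vertices, and each subdivision adds at most one. ∎

*Remark 2.* For $m=N=10$ the leader has 14 variables. Optimality is proved by 56 subdivisions in the primal form, whereas at least 99,989 are needed in the dual form. For $N=m$ the two counts are $O(m^2)$ and $m^{\lfloor m/2\rfloor}-m-1$.

*Remark 3.* The lower bound also applies to outer approximation in the dual space. In the same program, every polytope that contains $\Lambda$ and on which $\phi_t\ge\alpha_*-1$ has at least $N^{\lfloor m/2\rfloor}$ vertices. Indeed, a triangulation using only its vertices is a dual $1$-certificate.

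*Remark 4.* The upper bounds in this paper assert the existence of certificates. The subdivision points in Lemma 4.2(ii) are prescribed, and we do not claim that a standard rule finds them. The families in Section 3 and in Lemma 4.2(i) need not come from radial subdivisions. The exact exponent of the logarithm, which lies between $(\lfloor\sqrt\nu\rfloor-1)^2$ and $\nu+2$, remains open.
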